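# Hysteresis can survive Gaussian frozen disorder in two dimensions: validity and failure of the mean-field theory in rate networks of large in-degree

Claude

*Autonomous unpublished manuscript*

## Abstract

We study noisy rate neurons on $\mathbb Z^d$, $d\ge2$, in the regime where the mean-field equation is bistable. The mean connectivity is excitatory, translation invariant and of finite range. The weights and inputs carry independent Gaussian frozen disorder of any fixed strength. The number of neurons tends to infinity first, then time, and the in-degree last.

We prove that a mean-field state describes the network for all times if the directions in which it invades the other state lie in no closed hemisphere. It is lost if large droplets of the other state expand in all directions in some moving frame.

For kernels invariant under a finite orthogonal group with no nonzero fixed vector, these two criteria determine the limiting hysteresis loop. The loop is strictly narrower than the mean-field one. It has zero width for reciprocal kernels and positive width for explicit non-reciprocal planar kernels. Thus the Imry–Ma phenomenon of planar equilibrium systems does not extend to these networks.

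The main tool is a stability theorem of Toom's type which, under the hemisphere condition, allows rare frozen defects of unbounded strength.

## 1 Introduction

A population of neurons can store a bit by remaining at one of two levels of activity. The mean-field theory explains this with a scalar equation that has two stable solutions over an interval of inputs. However, a piece of tissue has many more neurons than connections per neuron, it works for long times, and no two of its synapses are equal. A theory of memory has to withstand these three facts together.

Fasoli and Faugeras [1] considered a rate network with background noise, random initial conditions and Gaussian weights, and asked how its behavior depends on the connectivity matrix. Their perturbative analysis covers non-symmetric block circulant matrices, which describe planar sheets of neurons. It identifies the in-degree $M$, rather than the size $N$, as the parameter that controls the error of the mean-field theory. This suggests the question studied here: if $N$ is infinite and $M$ is large but fixed, does the error stay small for all times? The limit theorems for neural networks that we know of, for example [2, 3], treat bounded or long but finite horizons.

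There are two reasons to expect a negative answer. The first is nucleation. In an infinite sheet the noise creates arbitrarily large droplets of the other state, and usually one kind of droplet grows [4]. Toom [5] showed that suitable asymmetric dynamics erase both kinds, so that two phases coexist on an open set of parameters [6]; see [7, 8, 9] for later developments. His theorem requires errors to be uniformly rare, whereas Gaussian disorder creates places where they occur almost all the time.

The second reason is the disorder itself. In planar equilibrium systems, an arbitrarily weak random field removes the coexistence of phases to which it couples [10, 11]. Simulations of models with an absorbing state led to the proposal that this remains true out of equilibrium [12], and in brain networks [13]. McCann [14] proved that no monotone binary automaton on $\mathbb Z^2$ remembers a bit when noise is combined with permanently faulty cells under adversarial control.

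We show that a planar network can nevertheless keep its memory. A strong defect can pin an interface for a very long time, but the noise eventually releases it. We prove that the release happens long before the next dangerous fluctuation. To our knowledge, this is the first proof of phase coexistence on an open set of inputs in a planar finite-range system with Gaussian random fields.

Section 2 describes the model and states the results, and Section 3 studies the planar fronts. Section 4 contains the general stability theorem, with an application to a three-neighbor majority rule. Sections 5 and 6 prove the validity and the failure of the mean-field theory. Section 7 compares different connectivities.

## 2 Description of the model

### 2.1 The system of equations

For $i\in\mathbb Z^d$, $d\ge2$, let

$$dV_i=\Big[-V_i+\sum_j k_{ij}(\Lambda+\sigma_3W_{ij})S(V_j)+h-\frac\Lambda2+\sigma_5H_i\Big]dt+\sigma_1dB_i, \tag{2.1}$$

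where $S(V)=(1+e^{-V})^{-1}$. The $W_{ij}$ and $H_i$ are independent standard normal variables, constant in time. The $B_i$ are independent Brownian motions, independent of the disorder. The parameters $\Lambda,\sigma_1>0$ and $\sigma_3,\sigma_5\ge0$ are fixed, and $h$ is the input. Individual weights may be negative.

A *kernel* is a Riemann integrable probability density $K$, supported in the unit ball and bounded below by a positive constant near the origin. We set $k_{ii}=0$ and

$$k_{ij}=\frac{K((i-j)/\ell)}{\sum_{z\ne0}K(z/\ell)}\qquad(i\ne j).$$

Neuron $i$ is placed at $i/\ell$, and the in-degree is of order $\ell^d$. If $K$ is uniform on its support, all nonzero mean weights equal $\Lambda/M$, as in [1].

Almost surely, the absolute row sums of the weights grow at most like $\sqrt{\log|i|}$. Picard iteration therefore gives a unique solution. On bounded time intervals it is the local limit of the networks on large tori.

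### 2.2 The initial conditions

Let $Z_i$ be the stationary solution of $dZ_i=-Z_i\,dt+\sigma_1dB_i$, and put

$$X_i=\sigma_5H_i+Z_i,\qquad f(u)=\mathbb E\,S(u+X_0(0)),\qquad g(u)=\Lambda\big(f(u)-\tfrac12\big)+h.$$

As in [2], the mean-field theory predicts independent neurons $V_i=u+X_i$, where $u'=g(u)-u$.

The function $f'$ is even, log-concave and analytic, so it decreases strictly on $(0,\infty)$. We assume throughout that

$$\Lambda f'(0)>1,\qquad |h|<h_{MF}:=\max_{u\ge0}\big[\Lambda(f(u)-\tfrac12)-u\big]. \tag{2.2}$$

Then $g$ has exactly three fixed points $u_-<u_0<u_+$, with $u_-<0<u_+$ and $g'(u_\pm)<1$. Also $h_{MF}<\Lambda/2$.

The *down state* and the *up state* are the initial conditions $V_i(0)=u_-+X_i(0)$ and $V_i(0)=u_++X_i(0)$. The distances from the two predictions are

$$e_\ell^\pm(t)=\mathbb E\,|V_0(t)-u_\pm-X_0(t)|,$$

where the average includes the disorder.

### 2.3 The main results

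The neural field equation of the network is

$$\partial_tu=-u+K*g(u). \tag{2.3}$$

For each unit vector $n$ it has a front $\varphi(x\cdot n-ct)$, with $\varphi$ decreasing from $u_+$ to $u_-$. The speed $c=c(n,h)$ is unique. It is negative when the down state gains ground.

**Theorem 1.** *Let $K$ be a kernel, assume (2.2), and start (2.1) from the down state.*

*(a) If $\{n:c(n,h)<0\}$ lies in no closed hemisphere, then*
$$\lim_{\ell\to\infty}\ \sup_{t\ge0}\ e^-_\ell(t)=0.$$

*(b) If some $v\in\mathbb R^d$ satisfies $c(n,h)>v\cdot n$ for all $n$, then*
$$\lim_{\ell\to\infty}\ \limsup_{t\to\infty}\ e^+_\ell(t)=0.$$

*Both limits are locally uniform in $h$. The same statements hold for the up state, with $c(n,-h)$ in place of $c(n,h)$ and with $e^+_\ell,e^-_\ell$ exchanged.*

Since the $X_i$ are independent, part (a) is a propagation of chaos, uniform in time.

We call $K$ *balanced* if it is invariant under a finite group of orthogonal maps with no nonzero fixed vector. Even kernels are balanced, and so are planar kernels invariant under rotation by $2\pi/3$.

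**Theorem 2.** *Let $K$ be balanced, let $\Lambda f'(0)>1$, and put*
$$h_c=\sup\{h\in(-h_{MF},h_{MF}):\ \min_nc(n,h)<0\}.$$
*Then $0\le h_c<h_{MF}$. Within the range (2.2), Theorem 1(a) applies for $h<h_c$ and Theorem 1(b) applies for $h>h_c$. Moreover:*

1. *If $K$ is even, then $h_c=0$.*
2. *If $d=2$ and $K$ is uniform on an equilateral triangle centered at the origin, then $h_c/h_{MF}\to1/9$ as $\Lambda\to\infty$.*
3. *Let $d=2$ and suppose that the kernel has the form*
$$K=K_0+\varepsilon(\partial_1^3-3\partial_1\partial_2^2)(b*b),$$
*where $K_0$ is a radial kernel, $b$ is a smooth compactly supported radial probability density, and $\varepsilon\ne0$. Then $h_c>0$.*

So when $h_c>0$, a single network with $\ell$ large keeps either initial state forever, in the sense of Theorem 1(a), over a whole interval of inputs.

## 3 Calculation of the front speeds

This section follows classical ideas [17, 18, 19]. We give proofs because our kernels need be neither even nor smooth. Let $K_n$ be the density of $Y\cdot n$ when $Y$ has density $K$. Since $g$ is increasing and Lipschitz, (2.3) satisfies the comparison principle for bounded measurable data.

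**Lemma 3.1.** *For every $n$ there is a front, with $\varphi'$ continuous, bounded and strictly negative.*

The proof is in Appendix A.

Fix $0<\delta<\min(u_0-u_-,u_+-u_0)$. Let $\chi^+$ equal $\Lambda$ on $(-\infty,0]$ and $u_-+\delta$ on $[1,\infty)$. Let $\chi^-$ equal $u_+-\delta$ on $(-\infty,-1]$ and $-\Lambda$ on $[0,\infty)$. Interpolate both linearly. Write $w_n^\pm(x\cdot n,t)$ for the solution of (2.3) with datum $\chi^\pm(x\cdot n)$. It is nonincreasing in its first argument.

**Lemma 3.2.** *The speed $c(n,h)$ is unique, continuous in $(n,h)$ and strictly increasing in $h$. It satisfies $c(-n,-h)=-c(n,h)$. For every $\eta>0$ there are arbitrarily large $T$ such that, for all $n$,*

$$w_n^+\big((c(n,h)+\eta)T,T\big)<u_-+\frac\delta2,\qquad w_n^-\big((c(n,h)-\eta)T,T\big)>u_+-\frac\delta2. \tag{3.1}$$

*Proof.* Choose $\beta,q_0>0$ so that $g'\le1-\beta$ within $2q_0$ of $u_\pm$, and let $q=q_0e^{-\beta t}$. Consider
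$$\bar u=\varphi\big(\xi-ct-\xi_0-C(q_0-q)\big)+q.$$
It satisfies
$$\partial_t\bar u+\bar u-K_n*g(\bar u)=C\beta q|\varphi'|+(1-\beta)q-K_n*[g(\varphi+q)-g(\varphi)].$$
Far from the center of the front, the convolution is at most $(1-\beta)q$. On the remaining compact set, the first term dominates if $C$ is large. Hence $\bar u$ is a supersolution.

The limits of $w_n^+(\cdot,t)$ at infinity solve $u'=g(u)-u$. After a finite time, $w_n^+$ therefore lies below a translate of $\varphi+q_0$. Together with the mirror argument, this gives

$$w_n^+\le\varphi(\xi-ct-C')+C'e^{-\beta t},\qquad w_n^-\ge\varphi(\xi-ct+C')-C'e^{-\beta t}. \tag{3.2}$$

Every front lies between translates of $\chi^-$ and $\chi^+$, so the speed is unique. The identity $c(-n,-h)=-c(n,h)$ follows by replacing $u$ with $-u$.

If $0<\eta\|\varphi'\|_\infty\le h'-h$, then $\varphi(\xi-(c+\eta)t)$ is a subsolution for the input $h'$. By (3.2) for that input, $c(n,h')\ge c(n,h)+\eta$.

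Now let $a>c(n,h)$. By (3.2), $w_n^+(aT,T)<u_-+\delta/2$ for some integer $T$. With $\chi^+$ fixed, this strict inequality persists for $(n',h')$ near $(n,h)$. It implies $w^+(\cdot,T)\le\chi^+(\cdot-aT)$, so by iteration it also holds for every multiple of $T$. Comparison with the front gives $c(n',h')\le a$. The mirror argument completes the proof of continuity.

Finally, cover the sphere by finitely many such neighborhoods and take a common multiple of their times. This gives (3.1). ∎

## 4 Stability in the presence of frozen defects

### 4.1 The general theory

This section does not refer to the neural model, and its notation is local to it.

Fix $R\ge3$ and a finite set $\mathcal N$ of unit vectors lying in no closed hemisphere. Consider two subsets of $\mathbb Z^d\times\mathbb Z$: a set $F$ of *faults* and a set $\mathcal A$ of *active* points. We impose the following condition at a point $(x,t)$.

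> **Rule.** If $(x,t)$ is active and is not a fault, then for each $n\in\mathcal N$ there is an active point $(y,t-1)$ with $|y-x|\le R$ and $n\cdot(y-x)>0$.

The environment $\omega=(\omega_x)$ has independent coordinates and law $\mathbb P$. Given $\omega$, the set $F$ has a law $P_\omega$ that is stationary in time. Put $q_x=P_\omega((x,0)\in F)$. We make four assumptions, in which events depend on finitely many points.

- **(H1)** The law of $F\cap(Q\times\mathbb Z)$ depends only on the $\omega_y$ within distance $R$ of $Q$. The restrictions to two spatial sets more than $2R$ apart are independent under $P_\omega$.
- **(H2)** If $E_1,\dots,E_m$ depend on $F$ in time intervals at mutual distances at least $R$, then $P_\omega(\bigcap E_j)\le\prod P_\omega(E_j)^{3/4}$.
- **(H3)** Decreasing events of $F$ are positively correlated under $P_\omega$.
- **(H4)** For every $x$ and every $L\ge L_0$,
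$$\mathbb E\,q_x\le e^{-(\log L_0)^3},\qquad \mathbb P(1-q_x<e^{-L})\le e^{-(\log L)^3}.$$

**Theorem 3.** *Assume (H1)–(H4), with $L_0$ larger than a constant depending on $d,R,\mathcal N$. Let $\mathcal A$ be any random set that obeys the rule everywhere and is empty at times $t\le0$. Then every point is active with probability at most $1/L_0$, averaged over the environment.*

Note that $q_x$ may be arbitrarily close to $1$.

The explanation of activity by backward paths comes from Toom [5], and renormalization proofs of his theorem appear in [7]. Time scales much larger than space scales were used for disordered contact processes by Klein [15]. A hemisphere condition also governs subcritical bootstrap percolation [16]. The additional ingredient here is Lemma 4.2, in which a path waits beside a defect until the noise lets it pass.

### 4.2 Crossing a group of defects

Choose $\gamma_0\in(0,1]$ with two properties. First, $\max_{n\in\mathcal N}n\cdot y\ge\gamma_0|y|$ for all $y$. Second, every step allowed by the rule satisfies $n\cdot(y-x)\ge\gamma_0|y-x|$. The constants $1\ll C_1\ll C_2\ll C_3\ll A$ are chosen in this order and depend only on $\gamma_0$. Durations are rounded up to integers.

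A *path* from $z=(x,t)$ is a sequence of active points $(x_j,t-j)$, with $x_0=x$ and $|x_{j+1}-x_j|\le R$. A *scale* is a quadruple $\mathbf p=(\lambda,L,T,\gamma)$ with
$$R\le\lambda,\qquad A\lambda\le L\le T,\qquad \gamma_0/2\le\gamma\le\gamma_0.$$

At the scale $\mathbf p$, the point $z$ is:

- *alive* if some path from $z$ leaves the ball $B(x,\lambda)$ or lasts at least $T$;
- *mobile* if, for each $n\in\mathcal N$, some path from $z$ leaves $B(x,L)$ within time $2T$, and all its positions $y$ satisfy
$$n\cdot(y-x)\ge\gamma|y-x|-5\lambda; \tag{4.1}$$
- a *trap* if it is alive and not mobile.

Define the windows
$$D_{\mathbf p}(z)=B(x,2L)\times[t-2T,t],\qquad D^+_{\mathbf p}(z)=B(x,4L)\times[t-4T,t].$$
We call $z$ *$\mathbf p$-bad* if it is a trap for some set $\mathcal A$ that obeys the rule on $D^+_{\mathbf p}(z)$. This event is increasing in $F$ and depends only on $F\cap D^+_{\mathbf p}(z)$. Following the rule in one fixed direction shows that

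$$T\ge AL\ \text{ and }\ F\cap\big(B(x,L)\times[t-AL,t]\big)=\emptyset\quad\Longrightarrow\quad z\text{ is not }\mathbf p\text{-bad}. \tag{4.2}$$

Suppose that $z$ is mobile. Cut its path of direction $n$ at the first position $y$ with $|y-x|\ge L-2\lambda$, and call the result an *$n$-move*. It stays in $B(x,L)$ and lasts at most $2T$. Its endpoint is alive, because the discarded part leaves $B(y,\lambda)$. Moreover,

$$|y-x|\ge L/2,\qquad n\cdot(y-x)\ge(\gamma-10\lambda/L)\,|y-x|. \tag{4.3}$$

In the next two lemmas, $\mathbf p'=(\lambda',L',T',\gamma')$ is a scale with $\gamma'\le\gamma-10\lambda/L$. Each $n$-move thus gains at least $\gamma_0L/4$ in the direction $n$.

**Lemma 4.1.** *Let $\lambda'\ge L$ and $T'\ge ATL'/L$. Suppose that $D_{\mathbf p'}(z)$ contains no $\mathbf p$-trap. If $z$ is $\mathbf p$-alive, then it is $\mathbf p'$-mobile. In particular, $z$ is not a $\mathbf p'$-trap.*

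*Proof.* Concatenate $n$-moves. At most $4L'/(\gamma_0L)+1$ are needed to leave $B(x,L')$. By (4.3), the only error in (4.1) comes from an unfinished move, and it is at most $2L$. ∎

**Lemma 4.2.** *Let $s,\Theta\ge1$ be integers and let $\mathbf g=(\lambda_g,\lambda',T_g,\gamma_g)$ be a scale. Assume*

$$\lambda_g\le L,\qquad \lambda'\ge A^{4s}L,\qquad T'\ge A\big(s\Theta+sT_g+TL'/L\big). \tag{4.4}$$

*Suppose that the following hold in $D_{\mathbf p'}(z)$.*

1. *The positions of the $\mathbf p$-traps are covered by at most $s$ balls of radius $10L$.*
2. *Any $\Theta$ consecutive times contain a* gate, *meaning a time with no $\mathbf g$-trap within distance $\lambda'$ of the centers of these balls.*

*Then $z$ is not a $\mathbf p'$-trap.*

*Proof.* Start with $r=10L$. Whenever two centers are within $Ar$, delete one of them and replace $r$ by $(A+1)r$. At the end, the traps lie in balls $B(x_a,r)$ whose centers are more than $Ar$ apart. Also $r\le A^{2s}L$, so $sAr\le\lambda'$.

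Assume that $z$ is $\mathbf p'$-alive, and fix $n\in\mathcal N$. Call $n\cdot y$ the *height* of $y$. A position is *free* if it is outside all the balls $B(x_a,C_1r)$. It is *beyond $a$* if $n\cdot(y-x_a)>C_1r$. Moves and alive points refer to $\mathbf p$ unless another scale is named.

*Step 1: using a gate.* Suppose that a path stays in $B(x_a,C_2r)$ for $\Theta+T_g$ steps. One of its first $\Theta$ points occurs at a gate. That point is $\mathbf g$-alive, and hence $\mathbf g$-mobile.

Follow its path of direction $n$ until the displacement first exceeds $C_3r$, at a position $y$. This point is alive, since the path continues to distance $\lambda'$. By (4.1),
$$n\cdot(y-x_a)\ge\tfrac12\gamma_0C_3r-r-C_2r>C_1r.$$
Thus within time $\Theta+2T_g$, and without leaving $B(x_a,2C_3r)$, we reach a free alive point beyond $a$.

*Step 2: waiting for a gate.* Suppose that an $n$-move from a free point ends at $y_0\in B(x_a,C_1r)$. Then $|y_0-x_a|\ge C_1r-L$, so some $n'\in\mathcal N$ satisfies $n'\cdot(y_0-x_a)>r$.

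Make $n'$-moves until an endpoint is outside $B(x_a,C_1r)$. The quantity $n'\cdot(y-x_a)$ increases from endpoint to endpoint. No endpoint is therefore a trap, and all these moves exist. Then resume the $n$-moves, repeating the same escape at each new entry into the ball. Stop as soon as an endpoint is beyond $a$.

This path stays in $B(x_a,C_2r)$. Indeed, each run of $n$-moves starts within $C_1r+L$ of $x_a$ and gains at most $2C_1r+2L$ in height, so (4.3) bounds its displacement. If the path has not stopped after $\Theta+T_g$ steps, apply Step 1.

In either case we reach a free alive point beyond $a$, within time $\Theta+2T_g$ and inside $B(x_a,2C_3r)$. We call this a *detour*. It ends higher than it starts.

*Step 3: starting.* Suppose first that a path from $z$ leaves $B(x,\lambda')$ within time $T'$. Its points up to the first exit from $B(x,\lambda'/2)$ are alive. One of them is free, because the balls $B(x_a,C_1r)$ are more than $R$ apart and have diameter less than $\lambda'/2$.

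Otherwise, some path stays in $B(x,\lambda')$ for time $T'$. Its first $\Theta+T_g+1$ points are alive. Either one of them is free, or all lie in the same ball and Step 1 applies.

In every case, we reach a free alive point within time $T'$ and inside $B(x,3\lambda'/2)$.

*Step 4: assembling the path.* Continue with $n$-moves, inserting a detour when needed, until an endpoint is outside $B(x,L')$. The heights at the ends of these moves and detours increase. Hence each ball causes at most one detour, and there are at most $8L'/(\gamma_0L)+1$ moves outside the detours. By (4.4), the total duration is at most $2T'$. In particular, every point at which we used hypothesis 1 or 2 lies in $D_{\mathbf p'}(z)$.

The function $\Phi(y)=n\cdot y-\gamma'|y|$ is superadditive and satisfies $\Phi(y)\ge-2|y|$. It is nonnegative on the displacement of a complete $n$-move. Along the whole path we therefore have
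$$\Phi(y-x)\ge-3\lambda'-8sC_3r-2L\ge-5\lambda'.$$
So $z$ is $\mathbf p'$-mobile. ∎

Both lemmas also show that $z$ is not $\mathbf p'$-bad when "trap" is replaced by "bad point" in the hypotheses. This is because, for points of $D_{\mathbf p'}(z)$, the enlarged windows at the scales $\mathbf p$ and $\mathbf g$ lie in $D^+_{\mathbf p'}(z)$.

### 4.3 Proof of Theorem 3

Define
$$\log L_{k+1}=(\log L_k)^{5/4},\qquad T_0=L_1^2,\qquad T_{k+1}=\exp(L_k^{2d+5}).$$
All inequalities below hold for $L_0$ large. In particular, $L_{k+1}^2\le T_k\le e^{L_k}$.

At stage $k$ we abbreviate
$$L=L_k,\quad T=T_k,\quad \nu=\log L,\quad s=\lceil\nu^{3/4}\rceil,\quad m=\lceil\nu^{1.1}\rceil,\quad \rho=\exp(\nu^{0.1}).$$
Let $\mathbf p_k=(\sqrt{L_k},L_k,T_k,\gamma_k)$, where
$$\gamma_{k+1}=\gamma_k-10L^{-1/2}-10mA^4/\rho.$$
These losses sum to less than $\gamma_0/2$.

Call $x$ *$k$-regular* if $P_\omega((x,0)\text{ is }\mathbf p_k\text{-bad})\le T_k^{-40d}$. This depends only on $\omega$ in $B(x,5L_k)$. We prove by induction that

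$$\mathbb P(x\text{ is not }k\text{-regular})\le e^{-(\log L_k)^2}. \tag{4.5}$$

For $k=0$ this follows from (4.2), (H4) and Markov's inequality. Assume it for $k$.

**The environment.** Consider two conditions on $B(x,4L_{k+1})$:

- its irregular sites are covered by at most $s$ balls of radius $10L$;
- all its sites satisfy $1-q_y\ge e^{-L}$.

If the first condition fails, there are $s+1$ irregular sites more than $10L$ apart. Hence the probability that either condition fails is at most
$$\big((9L_{k+1})^de^{-\nu^2}\big)^{s+1}+(9L_{k+1})^de^{-\nu^3}\le e^{-\nu^{5/2}}.$$
Fix an environment satisfying both, and fix the centers of the balls. We show that $x$ is $(k+1)$-regular.

**Improving the estimate away from the defects.** Given a scale $\mathbf q=(\hat\lambda,\hat L,\hat T,\hat\gamma)$, put $\hat\gamma'=\hat\gamma-10\hat\lambda/\hat L$ and
$$\mathbf q'=(A^4\hat L,\rho\hat L,\rho^2\hat T,\hat\gamma'),\qquad \hat{\mathbf g}=(\hat L,A^4\hat L,A^5\hat T,\hat\gamma').$$

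Suppose that any two $\mathbf q$-bad points of $D^+_{\mathbf q'}(z)$ are within $10\hat L$ in space and $5\hat T$ in time. By Lemma 4.1, the $\hat{\mathbf g}$-bad points of $D_{\mathbf q'}(z)$ then lie in a time interval of length $3A^5\hat T$. Lemma 4.2, with one ball and $\Theta=4A^5\hat T$, shows that $z$ is not $\mathbf q'$-bad. By (H1) and (H2), a bound $\epsilon$ on the probability of being $\mathbf q$-bad therefore gives the bound $|D^+_{\mathbf q'}|^2\epsilon^{3/2}$ for $\mathbf q'$.

Apply this step $m$ times, starting from $\mathbf p_k$, to obtain $\mathbf p_*=(\lambda_*,L_*,T_*,\gamma_*)$. We have
$$L^2\le L_*\le L_{k+1}^{1/4},\qquad T_*\le T^2.$$
All the windows have at most $T^{2d+3}$ points, and initially $\epsilon=T^{-40d}$. Each step therefore replaces $\epsilon$ by at most $\epsilon^{5/4}$. If all sites of $B(y,5L_*)$ are $k$-regular, it follows that

$$P_\omega((y,t)\text{ is }\mathbf p_*\text{-bad})\le\exp(-(5/4)^m)\le\exp(-L^{2d+6}). \tag{4.6}$$

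**Constructing a gate.** Put $\Theta=TL_{k+1}$ and $T_g=3As\Theta\le T^2$. Define the scales
$$\mathbf b=(R,L^2,AL^2,\gamma_0),\qquad \mathbf g=(L^2,\sqrt{L_{k+1}},T_g,\gamma_k-10L^{-1/2}).$$
Let $G_\tau$ be the intersection of two decreasing events:

- there is no $\mathbf p_k$-bad point at a regular site in $B(x,3L_{k+1})\times[\tau-2T_g,\tau]$;
- there is no fault within $2L^2$ of a center during the intervals $[\tau-j\Theta-AL^2,\tau-j\Theta]$, for $0\le j\le6As$.

The first event has probability at least $1/2$. The second concerns at most $L^{2d+3}$ points. By (H3),

$$P_\omega(G_\tau)\ge\tfrac12\exp(-L^{2d+4}). \tag{4.7}$$

On $G_\tau$, the times $\tau-j\Theta$ are gates for the scale $\mathbf b$, by (4.2). Apply Lemma 4.2 from $\mathbf p_k$ to $\mathbf g$, with these gates. It shows that no point $(y,\tau)$ with $y\in B(x,2L_{k+1})$ is $\mathbf g$-bad.

**Waiting for a gate.** The event $G_\tau$ depends only on the times in $[\tau-3T_g,\tau]$. Let $\Theta'=\sqrt{T_{k+1}}$, and use trials spaced by $4T_g$. By (H2) and (4.7), the probability that $G_\tau$ fails at all of $\Theta'$ given consecutive times is at most $\exp(-T_{k+1}^{1/4})$.

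Now apply Lemma 4.2 from $\mathbf p_*$ to $\mathbf p_{k+1}$, with gate scale $\mathbf g$ and waiting time $\Theta'$. Conditions (4.4) hold. In the window, the positions to which (4.6) does not apply lie within $10L_*$ of the centers. Consequently,
$$P_\omega((x,0)\text{ is }\mathbf p_{k+1}\text{-bad})\le T_{k+1}^{d+2}e^{-L^{2d+6}}+3T_{k+1}e^{-T_{k+1}^{1/4}}\le T_{k+1}^{-40d}.$$
This proves (4.5).

**End of the proof.** Fix $z=(x,t)$. By (4.5) and the definition of regularity, the averaged probability of a $\mathbf p_k$-bad point in
$$B(x,2L_{k+1})\times[t-2AT_kL_{k+1},\,t]$$
is at most $L_k^{-2}$. So, with probability at least $1-1/L_0$, there is no such point for any $k$, and there is no fault in $B(x,L_0)\times[t-AL_0,t]$.

On this event, an active $z$ would be $\mathbf p_0$-alive. By Lemma 4.1 and induction it would be $\mathbf p_k$-alive for every $k$, and so it would have arbitrarily long paths. This is impossible, because no point is active at time $0$. ∎

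### 4.4 The example of the majority rule

On $\mathbb Z^2$, let $m_x(t)$ be the majority of the spins $\eta=\pm1$ at $x+(1,0)$, $x+(0,1)$ and $x-(1,1)$. Set
$$\eta_x(t+1)=\operatorname{sgn}\big(m_x(t)+h+\sigma_5H_x+\sigma_1\xi_{x,t}\big),$$
where all the $H_x$ and $\xi_{x,t}$ are independent standard normal variables.

**Corollary 4.3.** *Fix $C>0$ and start from either constant configuration. As $\sigma_1\to0$, the probability that $\eta_0(t)\ne\eta_0(0)$ tends to zero, uniformly in $t$, in $|h|\le1/2$ and in $0\le\sigma_5\le C\sigma_1$.*

*Proof.* By symmetry, start from $-1$. Call the spins $+1$ active, and declare a fault at $(x,t+1)$ when $h+\sigma_5H_x+\sigma_1\xi_{x,t}\ge1$. A positive majority meets each pair of neighbors. The rule therefore holds for the directions of $(1,1)$, $(1,-2)$ and $(-2,1)$, which lie in no closed half-plane.

Given $H$, the faults are independent, so (H1)–(H3) hold. Also $1-q_x\ge ce^{-C^2H_x^2}$, which gives the second part of (H4) for every large $L_0$. The first part then holds for $\sigma_1$ small. ∎

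## 5 Validity of the mean-field theory for all times

### 5.1 Comparison on bounded time intervals

Write $V_i=U_i+X_i+Y_i$, where $Y_i(0)=0$ and
$$Y_i'=-Y_i+\sigma_3\sum_jk_{ij}W_{ij}S(V_j),\qquad U_i'=-U_i+\Lambda\sum_jk_{ij}S(V_j)+h-\frac\Lambda2.$$
Then $|U_i|\le\Lambda$. At every time, the vector $Y$ belongs to
$$\mathcal Y=\Big\{\Big(\sigma_3\sum_lk_{jl}W_{jl}s_l\Big)_j:\ s\in[0,1]^{\mathbb Z^d}\Big\}.$$

The quantity $Q_i=\sup_{\zeta\in\mathcal Y}\sum_jk_{ij}|\zeta_j|$ is the maximum of at most $2^{C\ell^d}$ centered Gaussian variables, each of variance at most $C\ell^{-2d}$. So for fixed $\epsilon>0$ and large $\ell$,

$$\mathbb P(Q_i>\epsilon)\le e^{-c\ell^{2d}},\qquad \mathbb E|Y_0(t)|\le\mathbb EQ_0\le C\ell^{-d/2}. \tag{5.1}$$

The second estimate uses translation invariance.

Put $\Gamma_j=\sigma_5|H_j|+\sigma_3\sum_lk_{jl}|W_{jl}|$. These variables have Gaussian tails, uniformly in $\ell$. The *cell* $x\in\mathbb Z^d$ consists of the neurons placed in $x+[0,1)^d$. Let $\mathcal U$ be the set of solutions of (2.3) whose data are $2\Lambda$-Lipschitz with values in $[-\Lambda,\Lambda]$.

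**Lemma 5.1.** *Given $T,\delta>0$, there are constants $r,c,C>0$ and events $\mathcal B(x,t)$ with the following properties for large $\ell$.*

1. *Suppose that $\mathcal B(x,t)$ fails, that $u\in\mathcal U$, and that $U_i(t)\le u(i/\ell-x,0)$ whenever $|i/\ell-x|\le r$. Then $U_i(t+s)\le u(i/\ell-x,s)+\delta/2$ in the cell $x$, for $0\le s\le T$.*
2. *The event $\mathcal B(x,t)$ is increasing in $Z$. It depends only on $H_j$, $W_{j\cdot}$ and $Z_j|_{[t,t+T]}$ for $|j/\ell-x|\le r+1$.*
3. *Its averaged probability is at most $e^{-c\ell^d}$.*
4. *Given the disorder, its complement has probability at least $\exp(-C\sum_j(1+\Gamma_j^2))$, with the sum over the same neurons.*

*There are also events $\mathcal B^-(x,t)$, decreasing in $Z$, with the mirror properties 1–3 for lower bounds.*

*Proof.* Let $\mathcal B(x,t)$ be the event that
$$\sum_jk_{ij}S\big(u(j/\ell-x,s)+X_j(t+s)+\zeta_j\big)>(K*f(u))(i/\ell-x,s)+\epsilon$$
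for some $u\in\mathcal U$, $\zeta\in\mathcal Y$, $s\in[0,T]$ and $i$ with $|i/\ell-x|\le r$. Property 2 is clear.

Off this event, the difference $\Delta_i=U_i-u(i/\ell-x,\cdot)$ satisfies, for these $i$,
$$\Delta_i'\le-\Delta_i+\Lambda\epsilon+\Lambda\sum_jk_{ij}(\Delta_j)_+.$$
Everywhere we have $\Delta_j\le2\Lambda$. Iterating $p=\lfloor r-\sqrt d\rfloor$ times gives, in the cell $x$,
$$\Delta_i\le\Lambda\epsilon Te^{\Lambda T}+2\Lambda\frac{(\Lambda T)^p}{p!}.$$
Taking $\epsilon$ small and $r$ large proves property 1.

For property 3, remove $\zeta$ by (5.1). The functions in $\mathcal U$ are uniformly Lipschitz on $B(0,r+1)\times[0,T]$. It therefore suffices to consider finitely many of them, in a number independent of $\ell$, and the Riemann sums for $K*f(u)$ converge uniformly.

At a fixed time, the variables $S(u+X_j)$ are bounded and independent, with means $f(u)$. Their weights are $O(\ell^{-d})$, so Hoeffding's inequality applies. To pass from a fine time grid to all times, apply the same inequality to the oscillations of the $Z_j$ on each grid interval, truncated at $1$. A union bound over $i$ proves property 3.

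Finally, $\mathcal B(x,t)$ fails if $Z_j\le-\Gamma_j-\Lambda+\log\epsilon$ throughout the interval for all the relevant $j$. For $a\ge0$, the probability that $Z_j\le-a$ on $[0,T]$ is at least $e^{-C(1+a^2)}$. Indeed, it suffices that $Z_j(0)\le-e^T(a+1)$ and that the independent process $Z_j(s)-e^{-s}Z_j(0)$ stays below $1$. This proves property 4. ∎

### 5.2 Proof of Theorem 1(a)

By compactness, there is a finite set $\mathcal N$ of directions with $c(n,h)<0$ that lies in no closed hemisphere. Fix a small $\delta$. By Lemma 3.2, choose $T\ge1$ so large that
$$w_n^+(-2\sqrt d,T)<u_-+\delta/2\qquad(n\in\mathcal N).$$
We also require that the spatially constant solutions starting from $\pm\Lambda$ are within $\delta/2$ of $u_\pm$ at time $T$. Take $r$ from Lemma 5.1, and put $R=r+\sqrt d+3$.

Call $(x,m)$ active if $m\ge1$ and some neuron of the cell $x$ has $U_i(mT)>u_-+\delta$. Declare a fault at $(x,m)$ if $\mathcal B(x,(m-1)T)$ occurs.

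**The rule.** Suppose that $(x,m)$ is not a fault. Suppose also that, for some $n\in\mathcal N$, there is no active $(y,m-1)$ with $|y-x|\le R$ and $n\cdot(y-x)>0$. Then for $|i/\ell-x|\le r$,
$$U_i((m-1)T)\le\chi^+\big(n\cdot(i/\ell-x)-\sqrt d\big).$$
Lemma 5.1 and the choice of $T$ show that $(x,m)$ is not active.

**The hypotheses.** Let $\omega_x$ collect $H_j$ and $W_{j\cdot}$ over the cell $x$. Then (H1) follows from property 2.

Gaussian vectors with nonnegative covariances are associated [21]. Approximating the events $\mathcal B$ by finitely many times gives (H3).

For (H2) we use Nelson's theorem [20]. In any dimension, the Ornstein–Uhlenbeck semigroup $P_\theta$ is a contraction from $L^a$ to $L^b$ when $e^{-2\theta}\le(a-1)/(b-1)$. Take $a=8/7$ and $b=8$, so that $\theta\ge2$ suffices. For an event $E$ depending on $Z$ during $[t_1,t_2]$, put
$$M_E\psi=E_\omega\big[\mathbf 1_E\,\psi(Z(t_2))\mid Z(t_1)\big].$$
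The inequalities of Jensen and Hölder give $\|M_E\psi\|_{8/7}\le P_\omega(E)^{3/4}\|\psi\|_8$. Alternating these operators with $P_\theta$ across the gaps proves (H2).

For (H4), take $L_0=\ell^{3d}$. Its first part follows from property 3. By property 4, for $L\ge L_0$,
$$\mathbb P(1-q_x<e^{-L})\le C\ell^de^{-cL/\ell^d}\le e^{-(\log L)^3}.$$

**The estimate.** By Theorem 3, each point is active with probability at most $\ell^{-3d}$. For $t\in[mT,(m+1)T]$, apply Lemma 5.1 with the constant datum $u_-+\delta$ at time $mT$. It gives $U_0(t)\le u_-+2\delta$ with probability $1-o(1)$, uniformly in $t$.

For the lower bound, use the constant datum $-\Lambda$ at time $t-T$. If $t<T$, use $u_--\delta$ at time $0$ instead. This gives $U_0(t)\ge u_--2\delta$ with probability $1-o(1)$. Since $U$ is bounded and $\delta$ is arbitrary, (5.1) completes the proof. ∎

## 6 Failure of the mean-field theory

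We prove Theorem 1(b) by a block construction in the spirit of [4]. The blocks travel through space, so that they keep meeting fresh disorder.

**A droplet can be transported.** Choose $\eta>0$ and linearly independent vectors $v_1,v_2$ near $v$ such that $c(n,h)\ge v_a\cdot n+2\eta$ for all $n$ and $a=1,2$. Take a large $T\ge1/\eta$ satisfying (3.1), then $r$ from Lemma 5.1, and then a much larger radius $\varrho$.

Call $(x,t)$ *high* if $U_i(t)\ge u_+-\delta$ for all neurons in $B(x,\varrho)$. Suppose that $(x,t)$ is high and that $\mathcal B^-(y,t)$ fails for all cells $y\in B(x,2\varrho)$. We claim that both points $(x+v_aT,t+T)$ are high.

Let a neuron at $p\in B(x+v_aT,\varrho)$ belong to the cell $y$. Let $n$ be the direction of $y-x$, arbitrary if $y=x$. Since $\varrho\gg r^2$, the points $p'\in B(y,r)$ with $n\cdot(p'-x)\le\varrho-1$ lie in $B(x,\varrho)$. Hence, on $B(y,r)$,
$$U(t)\ge\chi^-\big(n\cdot(p'-x)-\varrho+1\big).$$
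At $p$, the argument of $\chi^-$ is at most $Tv_a\cdot n+1\le(c(n,h)-\eta)T$. The claim follows from (3.1) and Lemma 5.1.

**The initial condition contains droplets.** Let $N_j$ be the event $Z_j(0)\ge\ell$. On $N_j$, replace $Z_j(0)$ by an independent sample conditioned to be less than $\ell$, and keep the same Brownian motion. This defines processes $\widetilde Z_j\le Z_j$ that are independent of all the $N_j$. On $O(\ell^d)$ neurons, the laws of $\widetilde Z$ and $Z$ differ by $o(1)$ in total variation.

Choose $T_1$ with $2\Lambda e^{-T_1}\le\delta/2$. Call $x$ *quiet* if all neurons in $B(x,2\varrho)$ satisfy
$$\Gamma_j\le\sqrt\ell,\qquad \sup_{0\le s\le T_1+T}|Z_j(s)-e^{-s}Z_j(0)|\le\sqrt\ell.$$
Call $x$ *seeded* if $N_j$ holds for all these neurons. At a quiet seeded point, $S(V_j)=1-o(1)$ throughout $[0,T_1+T]$. Since $h+\Lambda/2>u_+$, the equation for $U$ shows that $(x,s)$ is high for $s\in[T_1,T_1+T]$.

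**Some droplet reaches the origin.** Given a large $t$, choose $m$ with $t-mT\in[T_1,T_1+T)$. To $(a,b)\in\mathbb N^2$ with $a+b\le m$, attach the position and time
$$x_{ab}=-T(av_1+bv_2),\qquad t_{ab}=t-(a+b)T.$$
Call $(a,b)$ open if $\mathcal B^-(y,t_{ab})$, computed with $\widetilde Z$, fails for all cells $y\in B(x_{ab},2\varrho)$. By monotonicity, these events then fail for $Z$ too. When $a+b=m$, require also that $x_{ab}$ is quiet. If an open oriented path joins $(0,0)$ to a seeded site of level $m$, then $(0,t)$ is high.

Since $v_1,v_2$ are linearly independent, distant sites involve disjoint sets of neurons. The range of dependence does not depend on $\ell$ or $t$, and each site is open with probability $1-o(1)$. By [22], the open sites dominate independent oriented site percolation with a parameter $p(\ell)<1$ that tends to $1$.

That process survives with probability tending to $1$. On survival, its number of sites at level $m$ tends to infinity [23]. The seeds are independent of the open sites and have a finite range of dependence. For fixed $\ell$, their probability is bounded below. Therefore
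$$\lim_{\ell\to\infty}\ \liminf_{t\to\infty}\ \mathbb P((0,t)\text{ is high})=1.$$
The matching upper bound on $U_0(t)$ follows from the constant datum $\Lambda$ at time $t-T$. Together with (5.1), this proves part (b).

Both proofs are unchanged if the network receives inputs $h_\ell\to h$, because the difference is absorbed in $\epsilon$ in Lemma 5.1. This gives local uniformity. For the up state, apply the proofs to $-V$. Its decomposition has input $-h$, and $-Y$ belongs to the set $\mathcal Y$ built from $-W$. This completes the proof of Theorem 1. ∎

## 7 Hysteresis as a function of the connectivity

We now prove Theorem 2.

### 7.1 Balanced kernels

The set $\{n:c(n,h)<0\}$ is open and invariant under the symmetry group. Suppose that it is nonempty and lies in a closed hemisphere. Being open, it lies in the open hemisphere. The average of an orbit is then a nonzero fixed vector, which is impossible. So Theorem 1(a) applies whenever $\min_nc(n,h)<0$, and in particular for $h<h_c$.

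For $h>h_c$, strict monotonicity gives $c(n,h)>0$ for all $n$. Theorem 1(b) then applies with $v=0$.

Since $c(-n,0)=-c(n,0)$, we have $h_c\ge0$, with equality exactly when $c(\cdot,0)$ vanishes identically. For even $K$ we also have $c(-n,0)=c(n,0)$, so $h_c=0$.

Suppose that $h_c=h_{MF}$. Take $h_j\uparrow h_{MF}$ and fronts of negative speed, normalized by $\varphi_j(0)=0$. Their speeds are bounded below by monotonicity in $h$, and their profiles are uniformly Lipschitz. A subsequence converges to a profile $\psi$ of speed $c\le0$ for the input $h_{MF}$.

For this input, $g(u)\ge u$ below the largest fixed point, and $g(0)>0$. A balanced kernel has mean zero, so Lemma A.1 gives $c>0$. This contradiction proves that $h_c<h_{MF}$.

### 7.2 The example of the triangle

Let $m(n)=\int_0^\infty K_n$ and $a=-\sqrt\Lambda$. The step function equal to $\Lambda$ for $\xi\le0$ and to $a$ for $\xi>0$ is a stationary supersolution as soon as
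$$\Lambda\big(m(n)+f(a)-\tfrac12\big)+h\le a.$$
In that case $g(a)<a$, so $u_-<a<u_0$ and a translate of the front lies below the step. Hence
$$c(n,h)\le0\quad\text{if}\quad h\le\big(\tfrac12-m(n)\big)\Lambda-o(\Lambda).$$
The identity $c(-n,-h)=-c(n,h)$ gives $c(n,h)\ge0$ if $h\ge(\frac12-m(n))\Lambda+o(\Lambda)$. The errors are uniform in $n$.

Since $h_{MF}=\Lambda/2-o(\Lambda)$, we obtain $h_c/h_{MF}\to1-2\min_nm(n)$. A line through the centroid of a triangle leaves at least $4/9$ of the area on each side, with equality when it is parallel to a side. The limit is therefore $1/9$.

### 7.3 An arbitrarily small asymmetry can open the loop

Take the kernel of item 3, and let $n=(1,0)$. The odd part of $K_n$ is $\varepsilon(\beta*\beta)'''$, where $\beta$ is the projection of $b$.

Suppose that $c(n,0)=0$, so that $\varphi=K_n*\psi$ with $\psi=g(\varphi)$. Let $p=-\psi'/(u_+-u_-)$, which is a probability density. At $h=0$ the function $g$ is odd, so
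$$\int(\varphi-\psi)\,p=\frac1{u_+-u_-}\int_{u_-}^{u_+}(u-g(u))\,g'(u)\,du=0.$$

Let $D$ be the difference of two independent variables of density $p$. Since $\psi(\xi)=u_-+(u_+-u_-)\int_\xi^\infty p$, the same integral equals
$$(u_+-u_-)\Big(\int K_n(y)\,\mathbb P(D<y)\,dy-\frac12\Big).$$
The variable $D$ is symmetric, so the even part of $K_n$ contributes exactly $1/2$. After integration by parts, the odd part contributes $\varepsilon\|(\beta*p)'\|_2^2\ne0$. This is a contradiction. Hence $c(n,0)\ne0$ and $h_c>0$. ∎

## 8 Conclusion

In a bistable excitatory sheet, a large in-degree makes the mean-field theory accurate on bounded time intervals. At long times its validity depends on the shape of the connectivity. For reciprocal kernels, the hysteresis loop closes as the in-degree grows. For the non-reciprocal kernels of Theorem 2, a definite part of it remains, even in two dimensions and with Gaussian disorder.

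We have not treated the threshold $h=h_c$, or shown that the loop of an even kernel has exactly zero width at finite $\ell$. For kernels that are not balanced, some inputs may satisfy neither condition of Theorem 1, and we do not determine the behavior there. The proofs also give no practical estimate of the in-degree that is required.

## Appendix A. Existence of the fronts

Let $\xi_n$ have density $K_n$, and let $E$ be an independent exponential variable of mean $1$. Put $\Xi_c=\xi_n-cE$. A profile of speed $c$ is a fixed point of
$$\mathcal T_c\varphi(\xi)=\mathbb E\,g(\varphi(\xi-\Xi_c)).$$
The density $p_c$ of $\Xi_c$ is bounded uniformly in $n$ and $c$, and it is positive near $0$. In particular, $\mathcal T_c$ maps monotone functions to functions with a common Lipschitz constant $C$.

**Lemma A.1.** *Let $\psi$ be bounded and nonincreasing, with $\psi\ge\mathcal T_c\psi$. Suppose that $g(\psi)\ge\psi$, strictly on a set of positive measure. Then $c>\mathbb E\xi_n$. If both inequalities are reversed, then $c<\mathbb E\xi_n$.*

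*Proof.* Integrate the inequality
$$\psi-\mathbb E\psi(\cdot-\Xi_c)\ge p_c*(g(\psi)-\psi).$$
The left side gives $-\mathbb E\Xi_c\,(\psi(-\infty)-\psi(\infty))$, and the right side has positive integral. The reversed case is the same. ∎

*Proof of Lemma 3.1.* Consider the nonincreasing $C$-Lipschitz functions from $[-N,N]$ to $[u_-,u_+]$. Extend them by $u_+$ on the left and by $u_-$ on the right. They form a compact convex set. For $c^*$ large, all of them satisfy
$$\mathcal T_{c^*}\varphi(0)<u_0<\mathcal T_{-c^*}\varphi(0).$$
Let $\Pi$ be the projection onto $[-c^*,c^*]$. Schauder's theorem gives a fixed point $(\varphi_N,c_N)$ of
$$(\varphi,c)\mapsto\big(\mathcal T_c\varphi|_{[-N,N]},\ \Pi(c+\mathcal T_c\varphi(0)-u_0)\big).$$
The values $c_N=\pm c^*$ are impossible, so $\varphi_N(0)=u_0$.

We show that the speeds are bounded. On $(-N,N)$ we have
$$-c_N\varphi_N'=-\varphi_N+K_n*g(\varphi_N).$$
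If $c_N\to+\infty$ along a subsequence, then $\varphi_N'\to0$ uniformly and $\varphi_N(N)\to u_-$. Take a point where $\varphi_N=a\in(u_-,u_0)$. Its distance from $\pm N$ diverges, so the right side there tends to $g(a)-a<0$. But the left side is nonnegative. The case $c_N\to-\infty$ is symmetric.

A subsequence therefore converges to a solution of $\varphi=\mathcal T_c\varphi$ with $\varphi(0)=u_0$. Suppose that $\varphi$ is constant. Recenter $\varphi_N$ where it crosses the level $(u_0+u_+)/2$; these points tend to $-\infty$. Since $\varphi_N\ge\mathcal T_{c_N}\varphi_N$ on $(-\infty,N]$, Helly's selection theorem gives a limit $\psi\ge\mathcal T_c\psi$ with values in $[u_0,u_+]$.

If $g(\psi)=\psi$ almost everywhere, then $\psi$ is a step from $u_+$ to $u_0$. This violates $\psi\ge\mathcal T_c\psi$ just to the right of the jump. So Lemma A.1 gives $c>\mathbb E\xi_n$. Recentering at the level $(u_-+u_0)/2$ gives the opposite inequality, a contradiction.

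Thus $\varphi$ is not constant. The identity $\varphi'=p_c*(g'(\varphi)\varphi')$ shows that $\varphi'$ is continuous. Since $p_c$ is positive near $0$, it also shows that $\varphi'<0$ everywhere. The limits of $\varphi$ are fixed points of $g$ on either side of $u_0$, so they are $u_+$ and $u_-$. ∎
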